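\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Sp}{\mathbb S^2}
\newcommand{\CK}{\mathcal K}
\newcommand{\CG}{\mathcal G}
\newcommand{\CM}{\mathcal M}
\newcommand{\CP}{\mathcal P}
\newcommand{\CB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\CO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title[Exact controllability by low-mode forcing]{Sphere-Valued Flows on an Interval: Controllable Sets of Fourier Modes and Exact Controllability to Trajectories}
\author{Claude}
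\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the harmonic map heat flow and the damped Landau--Lifshitz--Gilbert equation from an interval to $\Sp$, with Neumann boundary conditions and a control term $M\times v$. The field $v$ contains only a fixed finite set $\CK$ of Fourier modes. We prove that these equations are globally exactly controllable to trajectories in every positive time, with controls integrable in time, if and only if $\CK$ satisfies an explicit arithmetic condition. Three modes can suffice and two never do. The same condition characterizes approximate controllability, in $H^1$ for the flows and in $L^2$ for the system without drift. It also characterizes exact reachability of all interior targets in finite-dimensional projections. For the heat flow and two particular sets of three modes, every constant map is reached exactly, in any time, with bounded controls.
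\end{abstract}

\maketitle

\textbf{Keywords and phrases:} Harmonic map heat flow, Landau--Lifshitz--Gilbert equation, degenerate forcing, exact controllability, Lie brackets.

\textbf{AMS subject classification (2020):} Primary 93B05, 93C20; Secondary 35K55, 58E20.

\section{Introduction}

The harmonic map heat flow of Eells and Sampson \cite{ES} deforms a map along the steepest descent of its Dirichlet energy. When the target is $\Sp$, it is also the dissipative part of the Landau--Lifshitz--Gilbert (LLG) equation of micromagnetics, where the natural control is a magnetic field. This paper determines, on an interval, which finite sets of Fourier modes of the field make the flow controllable. It also shows that these sets give exact controllability to trajectories.

\subsection*{Sphere-valued evolution equations}
Let $\CO=(0,\pi)$ and $\varphi_k(x)=\cos kx$, and let $e_1,e_2,e_3$ be the standard basis of $\RR^3$. For a finite set $\CK\subset\NN_0\times\{1,2,3\}$ put
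\[
H_\CK=\operatorname{span}\{\varphi_ke_j:(k,j)\in\CK\}.
\]
We call $k$ the \emph{frequency} and $j$ the \emph{direction} of the mode $(k,j)$. The state space is $\CM=H^1(\CO;\Sp)$, and controls $v$ take values in $H_\CK$. We study the system without drift
\begin{equation}\label{free}
M_t=M\times v
\end{equation}
and, for $\alpha>0$ and $\beta\in\RR$, the Neumann problem
\begin{equation}\label{llg}
\begin{gathered}
M_t=F(M)+M\times v,\qquad M_x(t,0)=M_x(t,\pi)=0,\\
F(M)=\alpha\big(M_{xx}+|M_x|^2M\big)+\beta\,M\times M_{xx}.
\end{gathered}
\end{equation}
This is the harmonic map heat flow if $(\alpha,\beta)=(1,0)$, and the LLG equation if $\beta\ne0$.

\subsection*{Controllability results for geometric flows}
Our starting point is the paper of Mukherjee, Fahim and Hausenblas \cite{MFH}, which treats the sets
\[
\CK_1=\{(0,1),(0,2),(1,1)\},\qquad \CK_2=\{1,2\}\times\{1,2,3\}.
\]
Its main results, Theorems 2.4 and 2.5, assert reachability for \eqref{free} in finite-dimensional projections: from non-constant data for $\CK_1$, and from all data for $\CK_2$. Corollaries 3.1 and 3.2 there state the same for the heat flow.\footnote{In \cite{MFH} states on $(0,1)$ are expanded in the functions $\cos2\pi kx$. Such states are symmetric about $1/2$. Restricting them to $(0,1/2)$ and rescaling gives our setting, in which the cosines are complete.} The authors conjecture a similar result for $\{n,n+1\}\times\{1,2,3\}$. They leave open the minimal sets of modes, as well as exact or approximate controllability of the LLG equation. For $\CK_1$, approximate controllability of the LLG equation in $L^2$ is stated in the earlier preprint \cite{BHM}.

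Exact controllability results for these flows have used controls that are arbitrary functions on an open set. Liu \cite{Liu} steers the heat flow to constants under a hemisphere condition. Coron and Xiang \cite{CX} steer the flow from a circle to a sphere to harmonic maps, in a time depending on the initial energy. Jiao and Tai \cite{JT} obtain exact controllability to suitable trajectories of the LLG equation on $\mathbb T^2$, under a small energy or hemisphere condition.

For scalar equations, exact controllability by finitely many bilinear controls is proved in \cite{ACU,DPU,Ner}. These proofs control a linearized equation, using profiles with infinitely many non-zero Fourier coefficients. In our case the linearization of \eqref{llg} at a constant map, with $v=0$, leaves all but finitely many modes uncontrolled.

\subsection*{Lie brackets and degenerate forcing}
The generation of high modes from low ones, and the topological argument that gives exact control of projections, go back to \textsc{Agrachev and Sarychev} \cite{AS}. For the use of short strong pulses see \cite{GHM,DPU}. System \eqref{free} is an ensemble of Bloch equations indexed by $x$. The idea of producing polynomials in the index by brackets is due to \textsc{Li and Khaneja} \cite{LK}; see also \cite{BCR,ABS}.

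We use three further known ideas. Control of low frequencies alternates with dissipation, as in \textsc{Lebeau and Robbiano} \cite{LR}; see the survey \cite{Mar}. Small rotations are built from nested balanced commutators, as in the Solovay--Kitaev algorithm \cite{DN}. Our bounded controls come from \textsc{Coron}'s return method \cite{Cor} and the algebraic elimination of fictitious controls used by \textsc{Coron and Lissy} \cite{CL}.

\subsection{Novelties and contribution}
All the results are expressed through one condition.

\begin{defi}\label{gen}
A finite set $\CK$ is \emph{generating} if:
\begin{enumerate}
\item[(K1)] at least two directions occur in $\CK$;
\item[(K2)] the frequencies occurring in $\CK$ have greatest common divisor $1$;
\item[(K3)] $\CK$ contains two modes $(k,j),(l,j)$ with $k+l$ odd, or three modes $(k,1),(l,2),(n,3)$ with $k+l+n$ odd.
\end{enumerate}
\end{defi}

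By (K1) and (K3), a generating set has at least three elements. Examples with three elements are $\CK_1$, the subset
\[
\CK_3=\{(1,1),(1,2),(1,3)\}
\]
of $\CK_2$, and $\{(n,1),(n,2),(n+1,1)\}$ for every $n\ge0$.

\textbf{Theorem \ref{thmA}} concerns \eqref{free}. It shows that $\CK$ is generating if and only if every interior target of every finite-dimensional projection can be reached, from any initial state and in any time. This extends the main theorems of \cite{MFH} to a classification of all sets of modes, and it covers constant initial data. In particular, the conjecture of \cite{MFH} holds for interior targets, already with three of its six modes. The restriction to interior targets cannot be dropped (Remark \ref{sharp}).

\textbf{Theorem \ref{thmB}} is the main result. Equation \eqref{llg} is globally exactly controllable to all its trajectories in every time, with $L^1$ controls, if and only if $\CK$ is generating. Thus three scalar controls match all the Fourier coefficients of the target at once, without a smallness or hemisphere assumption. We know of no earlier exact controllability result for \eqref{llg} with finitely many modes. The main new estimate is Proposition \ref{cost}: a rotation field of frequency $N$ and sufficiently small size $\eps$ can be produced, up to a small relative error, at cost $e^{C\log^2N}\eps^{1/(CN)}$.

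\textbf{Theorem \ref{thmC}} concerns the heat flow with $\CK\supset\CK_1$ or $\CK\supset\CK_3$, which includes both sets of \cite{MFH}. Every state is steered exactly to every constant map, in any time, by a bounded control.

\subsection*{Open perspectives}
The exact controls in Theorem \ref{thmB} are only shown to be integrable. We do not know whether bounded controls suffice for all generating sets and all uncontrolled target trajectories. The case $\alpha=0$ and domains of higher dimension are not treated.

\subsection*{Organization of the paper}
Section \ref{s2} treats \eqref{free} and Section \ref{s3} treats \eqref{llg}. The technical lemmas are proved in the appendices, which do not use the theorems. Appendix \ref{aA} studies the Lie algebra, Appendix \ref{aB} the cost of high frequencies, Appendix \ref{aC} the sphere constraint, and Appendix \ref{aD} the parabolic estimates.

\section{The control-affine system without drift}\label{s2}

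We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\CO)$. We put $\|f\|_s=\|(1-\partial_x^2)^{s/2}f\|$, where $\partial_x^2$ is the Neumann Laplacian. Thus $\|\cdot\|_1$ is the $H^1$ norm and $\|\cdot\|_{-1}$ is its dual norm. Multiplication by an $H^1$ function is bounded for both. The norm $\|f\|_{C^1}=\|f\|_\infty+\|f_x\|_\infty$ is taken with the operator norm for matrices, so it is submultiplicative. For controls, $\|v\|_{L^1}=\int\|v(t)\|_{C^1}\,dt$.

Maps on $\CO$ are identified with their even extensions to the circle $\RR/2\pi\mathbb Z$, and are called \emph{smooth} if the extension is smooth. We write $M=\sum m_k^j\varphi_ke_j$. The algebra of cosine polynomials is $\CP=\RR[\cos x]$.

For $\xi:\CO\to\RR^3$ define the matrix function $X_\xi$ by $X_\xi p=p\times\xi$. Let $\Gamma$ be the group of products
\[
R=e^{X_{h_1}}\cdots e^{X_{h_n}},\qquad h_i\in H_\CK .
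\]
We say that $R$ has \emph{length at most} $\ell$ if it has such a representation with $\sum\|h_i\|_{C^1}\le\ell$. For every $T>0$, the states that \eqref{free} reaches from $M_0$ at time $T$ with piecewise constant controls form the set $\Gamma M_0$.

Let $\mathfrak L$ be the smallest vector space that contains $H_\CK$ and is closed under the pointwise cross product. If $\CK$ is generating, Lemma \ref{ideal} gives integers $\mu\ge2$ and $r\ge1$ such that
\begin{equation}\label{q}
q\,\CP^3\subset\mathfrak L,\qquad q(x)=\sin^{2r}(\mu x).
\end{equation}
We denote by $Z$ the finite set of zeros of $q$ in $[0,\pi]$. It contains $0$ and $\pi$.

\subsection{Controllability and reachability}
For a finite non-empty set $\CG$ of modes, let $\Pi_\CG$ be the $L^2$-orthogonal projection onto $H_\CG$, and put
\[
\CB_\CG=\{\Pi_\CG f:\ f\in L^\infty(\CO;\RR^3),\ |f|\le1\text{ a.e.}\}.
\]
This is a compact convex neighbourhood of $0$ in $H_\CG$. It contains the projection of every sphere-valued map.

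\begin{thm}\label{thmA}
For a finite set $\CK$ and the system \eqref{free} with piecewise constant controls, the following are equivalent.
\begin{enumerate}
\item[(a)] $\CK$ is generating.
\item[(b)] For all $M_0\in\CM$ and $T>0$, the states reachable from $M_0$ at time $T$ are dense in $\CM$ for the $L^2$ norm.
\item[(c)] For all $M_0\in\CM$, $T>0$, finite $\CG$ and $y\in\operatorname{int}\CB_\CG$, some control gives $\Pi_\CG M(T)=y$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Part I: the obstruction.} Suppose that $\CK$ is not generating. We show that there is a direction $j$ such that, for every $L^1$ control,
\begin{equation}\label{obs}
M_0\equiv e_j\quad\Longrightarrow\quad m_1^j(t)=0\ \text{ for all }t.
\end{equation}
This rules out (b) and (c). The argument uses only symmetries and uniqueness on the circle. By Lemma \ref{wp}, it therefore applies to \eqref{llg} as well.

If (K1) fails, all fields are parallel to one vector $e_j$, and the constant $e_j$ does not move.

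If (K2) fails, all frequencies are divisible by some $d\ge2$. A solution with constant initial value is then $2\pi/d$-periodic, so its first Fourier coefficient vanishes.

Suppose that (K3) fails. Then we can choose signs $\epsilon_1,\epsilon_2,\epsilon_3$ with product $1$ such that $(-1)^k=\epsilon_i$ for all $(k,i)\in\CK$. The matrix $Q=\operatorname{diag}(\epsilon_1,\epsilon_2,\epsilon_3)$ is a rotation, and $v(t,\pi-x)=Qv(t,x)$. Hence $QM(t,\pi-x)$ solves the same equation as $M$. Some $\epsilon_j$ equals $1$, and for $M_0\equiv e_j$ the two solutions coincide. The $j$-th component of $M$ is then symmetric about $\pi/2$, which gives \eqref{obs}.

\hd{Part II: sufficiency.} Let $\CK$ be generating. By Lemma \ref{fibre}, the $H^1$ closure of $\Gamma M_0$ contains every state that agrees with $M_0$ on $Z$. Any state can be changed into one of these on an arbitrarily small neighbourhood of $Z$. This proves (b).

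For (c), take $M_1$, $U$, $\eta$ and $R(s)$ from Lemma \ref{solid}. By Lemma \ref{fibre} there is $W\in\Gamma M_0$ with $\|W-M_1\|\le\eta$. The map $s\mapsto\Pi_\CG R(s)W$ is within $\eta$ of $s\mapsto\Pi_\CG R(s)M_1$ on $U$, so it takes the value $y$.
\end{proof}

\begin{rem}\label{sharp}
In (c), the interior of $\CB_\CG$ cannot be replaced by $\Pi_\CG\CM$, which is what \cite[Definition 2.1]{MFH} literally requires. Indeed, if $\CG\supset\{0\}\times\{1,2,3\}$ and $M_1$ is constant, then $\Pi_\CG M(T)=\Pi_\CG M_1$ forces $M(T)=M_1$. For any $L^1$ control, $M(T,x)=R(x)M_0(x)$ with a real-analytic rotation field $R$. So this target is not reached if $M_0$ is not analytic.

In (b), the $L^2$ norm cannot in general be replaced by the uniform norm. For $\CK=\{n,n+1\}\times\{1,2,3\}$ with $n\ge2$, every field takes equal values at $x_\pm=\frac\pi n\pm\frac\pi{n+1}$. Hence $M(t,x_+)\cdot M(t,x_-)$ is conserved.
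\end{rem}

\section{The heat flow and the LLG equation under low-mode forcing}\label{s3}

By Lemma \ref{wp}, for $M_0\in\CM$ and $v\in L^1(0,T;H_\CK)$, problem \eqref{llg} has a unique sphere-valued solution in
\[
\mathcal X=C([0,T];H^1)\cap L^2(0,T;H^2).
\]
The drift removes both obstructions of Remark \ref{sharp}.

\begin{thm}\label{thmB}
Let $\alpha>0$ and $\beta\in\RR$. For a finite set $\CK$ and the system \eqref{llg}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\CK$ is generating.
\item[(b)] For all $M_0\in\CM$ and $T>0$, the states reachable from $M_0$ at time $T$ with piecewise constant controls are dense in $\CM$ for the $H^1$ norm.
\item[(c)] For all $M_0\in\CM$, $T>0$, finite $\CG$ and $y\in\operatorname{int}\CB_\CG$, some piecewise constant control gives $\Pi_\CG M(T)=y$.
\item[(d)] Let $M_0\in\CM$ and $T,T'>0$, and let $\bar M$ be any solution on $[0,T']$ with a control $\bar v\in L^1(0,T';H_\CK)$. Then some $v\in L^1(0,T;H_\CK)$ steers $M_0$ to $M(T)=\bar M(T')$.
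\end{enumerate}
In particular, if $\CK$ is generating, the set reachable at time $T$ with $L^1$ controls depends neither on $M_0$ nor on $T>0$. It is dense in $\CM$ and contains all constant maps.
\end{thm}

\begin{proof}
If $\CK$ is not generating, \eqref{obs} rules out (b) and (c). It also rules out (d): take $\bar v=0$, an initial value $\bar M(0)$ with $m_1^j\neq0$, and $T'$ small. From now on $\CK$ is generating.

\hd{Part I: proof of (b).} Pulses move the state freely away from $Z$. We use the drift to move its values on $Z$.

\hd{Step (i).} For $s\ge0$ and $W\in\CM$, let $\CC_s(W)$ be the set of $W'\in\CM$ with the following property. For every $\eps>0$, a piecewise constant control steers $W$ to within $\eps$ of $W'$ in $H^1$, in time at most $s+\eps$. This set is closed. Continuous dependence on the initial value gives
\[
W'\in\CC_s(W)\quad\Longrightarrow\quad\CC_t(W')\subset\CC_{s+t}(W).
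\]
By Lemmas \ref{fibre} and \ref{pulse}, $\CC_0(W)$ contains every state that agrees with $W$ on $Z$. Hence
\[
\CC_s(M_0)=\{W\in\CM:W|_Z\in V_s\}
\]
for some non-empty set $V_s\subset(\Sp)^Z$, increasing in $s$. Each $V_s$ is closed. Indeed, a convergent sequence in $(\Sp)^Z$ is the restriction of a convergent sequence in $\CM$, obtained by adding small bumps to one map and normalizing.

\hd{Step (ii).} Fix $M_1\in\CM$. With the geodesic distance on $\Sp$, define the non-increasing function
\[
\rho(s)=\min_{p\in V_s}\sum_{z\in Z}\operatorname{dist}(p_z,M_1(z)).
\]
Suppose that $\rho(s)>0$, and let $p$ be a minimizer. Given vectors $a_z\perp p_z$, choose a smooth $W\in\CM$ which, near each $z\in Z$, is the normalization of $p_z+\frac12(x-z)^2a_z$. Then $W\in\CC_s(M_0)$. The uncontrolled solution starting at $W$ is smooth, and its initial velocity at $z$ is $\alpha a_z+\beta p_z\times a_z$. This can be any tangent vector at $p_z$.

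Let $\Lambda>0$. Where $p_z=M_1(z)$, choose the velocity $0$. At the other points of $Z$, choose it of length $\Lambda$ along a minimizing geodesic to $M_1(z)$. Then
\[
\rho(s+t)\le\rho(s)-\Lambda t+o(t)\qquad\text{as }t\downarrow0.
\]
Since $\Lambda$ is arbitrary, $\rho$ has no finite derivative at $s$. A monotone function has a finite derivative almost everywhere. Hence $\rho=0$ almost everywhere, and so on all of $(0,\infty)$. Thus $\CC_s(M_0)=\CM$ for all $s>0$ and all $M_0$.

\hd{Step (iii).} It remains to arrange that the time is exactly $T$. By Step (ii), one control of duration less than $T/2$ steers the constant $e_1$ into a given open ball around $M_1$. It does the same for all states in a neighbourhood $\mathcal U$ of $e_1$. Since $e_1$ is an equilibrium, uncontrolled solutions starting in a smaller neighbourhood $\mathcal U'$ stay in $\mathcal U$ up to time $T$. Steer $M_0$ into $\mathcal U'$ in time less than $T/2$, wait for the appropriate time, and apply the first control.

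\hd{Part II: proof of (c).} Take $M_1$, $U$, $\eta$ and $R(s)$ from Lemma \ref{solid}. Replace the factors of $R(s)$ by pulses as in Lemma \ref{pulse}, of total duration $\sigma<T$. Let $S(s,W)$ be the resulting final state when the initial state is $W$. It is continuous in $(s,W)$. For small $\sigma$,
\[
\sup_{s\in U}\|S(s,M_1)-R(s)M_1\|\le\eta/2 .
\]
Hence $\sup_U\|S(s,W)-R(s)M_1\|\le\eta$ for $W$ near $M_1$ in $H^1$. By (b) we reach such a $W$ at time $T-\sigma$. Then $\Pi_\CG S(s,W)=y$ for some $s\in U$.

\hd{Part III: proof of (d).} Replacing $\bar M$ by a final piece of itself, we may assume $T'<T$. By (b), it suffices to steer every state close enough to $\bar M(0)$ in $H^1$ to $\bar M(T')$ in time $T'$.

By Lemma \ref{wp} there is $E$ such that $\|M(t)\|_1\le E$ whenever $\|M(0)-\bar M(0)\|_1\le1$ and $\|v\|_{L^1}\le\|\bar v\|_{L^1}+1$. All our controls will satisfy this bound. The constants below depend only on $E,\alpha,\beta$ and $\CK$. For large $n$ put
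\begin{equation}\label{par}
\eps_n=2^{-n},\qquad N=N_n=\lceil n^{2/3}\rceil,\qquad \tau_n=n^{-7/6}.
\end{equation}
Let $w=M-\bar M$, and suppose that $\|w(t_n)\|\le\eps_n$ at some time $t_n$. We shall halve this bound in time at most $2\tau_n$.

\hd{Step (i): removing the low frequencies.} In this step $M$, $\bar M$ and $w$ are evaluated at $t_n$. Let $\Pi_N$ be the projection onto frequencies at most $N$, and let $\bar q>0$ be the mean value of $q$. Define
\[
\zeta=\eps_n^{-1}\,\bar M\times M,\qquad \xi(x)=\bar q^{-1}q(Nx)\,(\Pi_N\zeta)(x).
\]
Then $\|\zeta\|\le1$. The function $\bar q^{-1}q(Nx)-1$ contains only frequencies at least $4N$, so $\Pi_N(\xi-\zeta)=0$. Therefore
\begin{equation}\label{xi}
\|\xi-\zeta\|\le C,\qquad\|\xi-\zeta\|_{-1}\le C/N.
\end{equation}
The quotient $q(Nx)/q(x)=(\sin N\mu x/\sin\mu x)^{2r}$ is a cosine polynomial of degree at most $2r\mu N$, bounded by $N^{2r}$. Also $\|\Pi_N\zeta\|_\infty\le C\sqrt N$. So Proposition \ref{cost} applies to $\xi$, with a constant $C_*$ independent of $n$. For large $n$,
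\[
\theta_n:=e^{C_*\log^2N}\eps_n^{1/(C_*N)}\le\exp(-n^{1/4}).
\]
We obtain $R\in\Gamma$ of length at most $\theta_n$ with $\|R-I-\eps_nX_\xi\|_{C^1}\le\theta_n\eps_n$.

Since $|M|=|\bar M|=1$, we have $\eps_nM\times\zeta=\bar M-(M\cdot\bar M)M=-w+\frac12|w|^2M$. It follows that
\[
RM-\bar M=\tfrac12|w|^2M+\eps_nM\times(\xi-\zeta)+(R-I-\eps_nX_\xi)M .
\]
The first term on the right has $L^2$ norm at most $\eps_n$, because $|w|\le2$. Its $L^1$ norm is at most $\eps_n^2$, and $\|\cdot\|_{-1}\le C\|\cdot\|_{L^1(\CO)}$. With \eqref{xi} we get
\begin{equation}\label{kick}
\|RM-\bar M\|\le C\eps_n,\qquad\|RM-\bar M\|_{-1}\le C\eps_n/N.
\end{equation}
We realize $R$ approximately by pulses, as in Lemma \ref{pulse}. Their total $L^1$ norm is at most $\theta_n$, whatever their total duration $\sigma_n$. Since $\bar M$ is continuous, we can take $\sigma_n\le\tau_n$ so small that $w(t_n+\sigma_n)$ also satisfies the bounds \eqref{kick}, with $2C$ in place of $C$.

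\hd{Step (ii): dissipation.} Next we use the control $\bar v$ until the time $t_{n+1}=t_n+\sigma_n+\tau_n$. Let $\omega(\tau)$ be the supremum of $\|\bar v\|_{L^1(J)}$ over intervals $J$ of length at most $\tau$. Lemma \ref{diss} and the inequality $\tau_nN^2\ge n^{1/6}$ give
\[
\|w(t_{n+1})\|^2\le C\big(n^{-1/6}+\tau_n^{1/4}+\omega(\tau_n)\big)\eps_n^2 .
\]
As $\omega(\tau)\to0$ for $\tau\to0$, the right side is at most $\eps_{n+1}^2$ for large $n$.

\hd{Step (iii): iteration.} Choose $n_0$ so that the preceding steps apply for all $n\ge n_0$, and so that
\[
2\sum_{n\ge n_0}\tau_n<T',\qquad\sum_{n\ge n_0}\theta_n\le1 .
\]
If $\|w(0)\|_1\le\eps_{n_0}$, start the construction at $t_{n_0}=0$. The times $t_n$ increase to some $t_\infty<T'$, and we put $v=\bar v$ after $t_\infty$. At every stage, and in the limit, $\|v\|_{L^1}\le\|\bar v\|_{L^1}+1$. The solution with control $v$ is continuous in $H^1$, and $\|w(t_n)\|\to0$. Thus $w(t_\infty)=0$, and uniqueness gives $w(T')=0$.
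\end{proof}

\subsection*{Bounded controls for the heat flow}
The pulses above have small integrals but may have large amplitudes. In the following situation the final approach to the target needs no pulses.

\begin{thm}\label{thmC}
Let $(\alpha,\beta)=(1,0)$, and let $\CK$ contain $\CK_1$ or $\CK_3$. For all $M_0\in\CM$, $p\in\Sp$ and $T>0$, there is $v\in L^\infty(0,T;H_\CK)$ such that the solution of \eqref{llg} starting at $M_0$ satisfies $M(T)\equiv p$.
\end{thm}

\begin{proof}
\textbf{Part I: a local result for $\CK_1$.} We show that, for every $T>0$, all states in some $H^1$ neighbourhood of $e_1$ can be steered to $e_1$ in time $T$, with the three scalar controls bounded by $1$.

Write $v=Ve_1+2ue_2$, where $V(t)\in\operatorname{span}\{1,\cos x\}$ and $u(t)\in\RR$. In the stereographic coordinate $\psi=(M^3-iM^2)/(1+M^1)$ the equation becomes
\begin{equation}\label{ster}
\mathcal L\psi=u+u\psi^2-\frac{2\bar\psi\,\psi_x^2}{1+|\psi|^2},\qquad\mathcal L=\partial_t-\partial_x^2+iV .
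\end{equation}
Let $N\ge2$, $N^{-2}\le\tau\le\frac13$ and $0<\delta\le1$. Take $V=1$ on $(\tau,2\tau)$, and $V=\delta\cos x$ on the rest of $[0,3\tau]$. Put $b_k=i^k\varphi_k$, and let $\mathcal S$ be the \emph{real} span of $b_0,\dots,b_N$.

\hd{Step (i): a fictitious control.} Given $\psi_0\in H^1$, there are unique $g_1,g_2\in\mathcal S$ with $g_1+e^{i\tau}g_2=-\Pi_N\psi_0$. Solving coefficient by coefficient gives $\|g_1\|_1+\|g_2\|_1\le C\tau^{-1}\|\psi_0\|_1$. Fix a function $\vartheta\ge0$ with compact support in $(0,1)$, integral $1$, and $|\vartheta^{(l)}|\le C^{l+1}(l!)^2$. Put
\[
f(t)=\tau^{-1}e^{t\partial_x^2}\big(\vartheta(t/\tau)g_1+\vartheta(t/\tau-2)g_2\big)=\sum_{k=0}^Nf_k(t)b_k .
\]
The $f_k$ are real. Let $\mathcal L\tilde\psi=f$ with $\tilde\psi(0)=\psi_0$. Then $\|\tilde\psi(t)\|_1\le C\tau^{-1}\|\psi_0\|_1$ on $[0,3\tau]$. If $\delta$ were $0$, the final value would be $e^{-i\tau}e^{3\tau\partial_x^2}(\psi_0-\Pi_N\psi_0)$. Duhamel's formula therefore gives
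\[
\|\tilde\psi(3\tau)\|_1\le\big(e^{-3\tau N^2}+C_0\delta\big)\|\psi_0\|_1,
\]
with an absolute constant $C_0\ge1$. We fix $\delta=1/(8C_0)$.

\hd{Step (ii): reduction to one real control.} We have $i\cos x\,b_0=b_1$ and $i\cos x\,b_k=\frac12(b_{k+1}-b_{k-1})$ for $k\ge1$. Put $y_N=y_{N+1}=0$, and define real functions $y_{N-1},\dots,y_0$ successively by
\[
\dot y_k+k^2y_k+\tfrac\delta2\,(c_ky_{k-1}-y_{k+1})=f_k,\qquad k=N,\dots,1,
\]
where $c_1=2$ and $c_k=1$ for $k\ge2$. Set
\[
y=\sum_ky_kb_k,\qquad u=f_0-\dot y_0+\tfrac\delta2\,y_1 .
\]
Both vanish outside the time support of $f$, on which $V=\delta\cos x$. Hence $\mathcal Ly=f-u$. So $\psi^{\rm lin}=\tilde\psi-y$ solves $\mathcal L\psi^{\rm lin}=u$ and agrees with $\tilde\psi$ at $t=0$ and $t=3\tau$.

The derivatives of the $f_k$ of order at most $N$ are bounded by $N^{CN}\|\psi_0\|_1$. The function $u$ involves at most $N$ derivatives, and each step of the recursion costs a factor $CN^2$. Thus $\|u\|_\infty\le N^{CN}\|\psi_0\|_1$, with a larger $C$.

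\hd{Step (iii): the nonlinear equation.} Let $\lambda=\|\psi_0\|_1+\|u\|_\infty$. The last two terms in \eqref{ster} have $L^1(\CO)$ norm at most $C(|u|\,\|\psi\|_1^2+\|\psi\|_1^3)$. For $t\le1$, the operator $e^{t\partial_x^2}$ maps $L^1$ to $H^1$ with norm at most $Ct^{-3/4}$. If $\lambda$ is below an absolute constant, Duhamel's formula and a continuity argument show that $M$ stays in the chart and
\[
\|\psi(t)\|_1\le C\lambda,\qquad\|\psi(t)-\psi^{\rm lin}(t)\|_1\le C\lambda^3\qquad(0\le t\le3\tau).
\]
Take $N=N_n$ and $\tau=\tau_n$ from \eqref{par}, and let $\|\psi_0\|_1\le2^{-n}$. For large $n$ we have $\lambda\le2^{-n/2}$, and
\[
\|\psi(3\tau_n)\|_1\le\tfrac14\,2^{-n}+C2^{-3n/2}\le2^{-n-1}.
\]
We iterate from an index $n_0$ with $3\sum_{n\ge n_0}\tau_n\le T$, and use the zero control afterwards. This proves the local result.

\hd{Part II: the global result.} Let $\CK=\CK_1$. Theorem \ref{thmB}(b) and Part I steer $M_0$ to $e_1$ in time $T/2$. Rotations about $e_2$ and $e_1$ then take $e_1$ to $p$.

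Let $\CK=\CK_3$. Write a control from Part I, of duration $t_*$, as $v_0(t)+a(t)\cos x\,e_1$ with $v_0$ independent of $x$. Let $\dot Q=X_{v_0}Q$ and $Q(0)=I$. Then $Q^{\top}M$ solves \eqref{llg} with the bounded control $a(t)\cos x\,Q^\top e_1\in H_{\CK_3}$. It ends at the constant $Q(t_*)^\top e_1$, whose distance from $e_1$ is at most $2t_*$.

The system with $\CK_3$ is invariant under $SO(3)$. With Theorem \ref{thmB}(b), it follows that any state can be steered, in arbitrarily short time, to some constant arbitrarily near a prescribed one. We use this twice. First, $M_0$ can be steered to a constant $p'$ with $\operatorname{dist}(p',p)<1$. Second, $e_1$ can be steered to a constant at some distance $d\in(1,\frac32)$ from $e_1$. By rotating the second control, any constant can be steered to any other at distance $d$. Some point of $\Sp$ lies at distance $d$ from both $p'$ and $p$, so two such moves lead from $p'$ to $p$. Each of the three moves can be made in time $T/3$.
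\end{proof}

\appendix

\section{The Lie algebra generated by the forced modes}\label{aA}

\begin{lem}\label{ideal}
If $\CK$ is generating, then \eqref{q} holds for some integers $\mu\ge2$ and $r\ge1$.
\end{lem}

\begin{proof}
Put $L_j=\{f\in\CP:fe_j\in\mathfrak L\}$. For $\{i,j,l\}=\{1,2,3\}$, the span $L_l'$ of the products $L_iL_j$ is contained in $L_l$. Consider the unital algebra
\[
\mathcal A=\{b\in\CP:\ bL_l'\subset L_l'\ \text{ for }l=1,2,3\}.
\]
If $g,g'\in L_i$, multiplication by $gg'$ preserves $L_j$ for $j\ne i$. Each product spanning $L_l'$ has a factor in such an $L_j$, so $gg'\in\mathcal A$. If $g_i\in L_i$ for $i=1,2,3$, successive multiplication by $g_1,g_2,g_3$ maps $L_2\to L_3\to L_1\to L_2$. By symmetry $g_1g_2g_3$ preserves every $L_j$, so $g_1g_2g_3\in\mathcal A$.

Let $K$ be the set of positive frequencies in $\CK$. For $k\in K$ we have $\cos2kx=2\varphi_k^2-1\in\mathcal A$. Let $\mu$ be a common multiple of the numbers $2k$, $k\in K$, and put $S=\sin\mu x$. Each quotient $S/\sin2kx$ is a polynomial in $\cos2kx$. Hence $S^2$ and $S\sin2kx$ belong to $\mathcal A$, and $\varphi_k$ divides $S^2$ in $\CP$.

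By (K2), every integer $n$ can be written as $\sum_{k\in K}n_kk$ with $n_k\in\mathbb Z$. Then
\[
\cos2nx=\operatorname{Re}\prod_{k\in K}(\cos2kx+i\sin2kx)^{n_k}
\]
is a combination, with coefficients in $\mathcal A$, of products $\prod_{k\in J}\sin2kx$ with $J\subset K$ and $|J|$ even. Thus $S^{2|K|}\cos2nx\in\mathcal A$. In other words, $S^{2|K|}P\in\mathcal A$ for every even polynomial $P$ in $\cos x$.

By (K3), $\mathcal A$ contains an odd polynomial $b$ in $\cos x$ which is a product of at most three functions $\varphi_k$, $k\in K$. Splitting a polynomial into its even and odd parts gives $S^{2|K|}b\,\CP\subset\mathcal A$.

By (K1), there are modes $(k,i),(k',j)\in\CK$ with $i\neq j$. If $l$ is the third direction, then $\varphi_k\varphi_{k'}\in L_l'$, $\varphi_k^2\varphi_{k'}\in L_j'$ and $\varphi_k\varphi_{k'}^2\in L_i'$. So all three spaces contain $S^{2|K|}b\,\varphi_k^2\varphi_{k'}^2\CP$. Since $b\,\varphi_k^2\varphi_{k'}^2$ divides $S^{14}$, we can take $r=|K|+7$.
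\end{proof}

\section{The cost of generating high frequencies}\label{aB}

\begin{defi}
Let $A,D\ge1$. A field $\xi\in\CP^3$ has \emph{type} $(A,D)$ if, for every real $s$ with $A|s|^{1/D}\le1$, there is $R\in\Gamma$ of length at most $A|s|^{1/D}$ such that
\[
\|R-I-sX_\xi\|_{C^1}\le A|s|^{1+1/D}.
\]
\end{defi}

The property persists if $A$ or $D$ is increased. If $\|\xi\|_{C^1}\le b$ with $b\ge1$, then the matrix $R$ above satisfies $\|R-I\|_{C^1}\le2b|s|$.

\begin{lem}\label{types}
Let $b\ge1$, and let $\xi_1,\xi_2,\dots$ have type $(A,D)$ and $C^1$ norm at most $b$.
\begin{enumerate}
\item[(1)] $\xi_1\times\xi_2$ has type $(54b^3A,2D)$.
\item[(2)] A sum $\sum\lambda_i\xi_i$ of at most $b$ terms, with $|\lambda_i|\le b$, has type $(5b^6A,D)$.
\end{enumerate}
Consequently every element of $\mathfrak L$ has some type.
\end{lem}

\begin{proof}
All norms in this proof are $C^1$ norms, and $s$ lies in the range required by the claimed type.

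(1) We have $[X_{\xi_1},X_{\xi_2}]=X_{\xi_2\times\xi_1}$, and exchanging the fields changes the sign. So it suffices to approximate $I+s[X_{\xi_1},X_{\xi_2}]$ for $s=\sigma^2$, $\sigma\ge0$. Let $R_i=I+U_i$ correspond to $\xi_i$ and $\sigma$. Then $\|U_i\|\le2b\sigma\le1$. The commutator
\[
R=R_1R_2R_1^\top R_2^\top=I+[U_1,U_2]R_1^\top R_2^\top
\]
has length at most $4A\sigma^{1/D}$. Moreover,
\[
\big\|[U_1,U_2]-\sigma^2[X_{\xi_1},X_{\xi_2}]\big\|\le6bA\sigma^{2+1/D},\qquad
\|[U_1,U_2]\|\,\|R_1^\top R_2^\top-I\|\le48b^3\sigma^3 .
\]
The sum of these errors is at most $54b^3As^{1+1/(2D)}$.

(2) Let $R_i=I+U_i$ correspond to $\xi_i$ and $s\lambda_i$. Their product $R$ has length at most $b^2A|s|^{1/D}$. Since $\sum\|U_i\|\le2b^3|s|\le1$, we have $\|R-I-\sum U_i\|\le4b^6s^2$. Also $\sum\|U_i-s\lambda_iX_{\xi_i}\|\le b^3A|s|^{1+1/D}$. This proves (2).

Finally, every $h\in H_\CK$ has a type, as $R=e^{sX_h}$ shows. The last claim follows from (1) and (2).
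\end{proof}

\begin{prop}\label{cost}
Let $\CK$ be generating and $\kappa\ge1$. There is $C$ such that, for every $N\ge2$ and every $P\in\CP^3$ with $\deg P\le\kappa N$ and $\|P\|_\infty\le N^\kappa$, the field $qP$ has type $(e^{C\log^2N},CN)$.
\end{prop}

\begin{proof}
The aim is to double the frequency with each level of brackets. A bracket of two multiples of $q$ is a multiple of $q^2$, so we first need to divide by $q$ with control of the coefficients.

Put $\nu=2\mu$ and $p=1-\varphi_\nu$, so that $q=2^{-r}p^r$. Write $n=a+l\nu$ with $0\le a<\nu$. Summing the identity $\varphi_{k+\nu}-2\varphi_k+\varphi_{k-\nu}=-2p\varphi_k$ twice gives
\[
\varphi_n=l\varphi_{a+\nu}-(l-1)\varphi_a-2p\sum_{i=1}^{l-1}(l-i)\varphi_{a+i\nu}.
\]
Applying this $r$ times, we obtain
\[
\varphi_n=qS_n+\rho_n,\qquad\deg S_n\le n,\qquad\deg\rho_n<d:=(r+1)\nu .
\]
The absolute values of the cosine coefficients of $S_n$ and $\rho_n$ have sum at most $C(n+1)^{2r}$.

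Let $f_n=q\varphi_n$. Then $f_n=q^2S_n+q\rho_n$, and
\[
q^2\varphi_{2k}=2f_k^2-f_0^2,\qquad q^2\varphi_{2k+1}=2f_kf_{k+1}-f_0f_1 .
\]
Hence, for $n\le2^{l+1}$, the function $f_n$ is a linear combination of at most $C^{l+1}$ terms, with coefficients bounded by $C^{l+1}$. Each term is either $f_k$ with $k<d$, or $f_kf_{k'}$ with $k,k'\le2^l$. All these functions have $C^1$ norm at most $C^{l+1}$.

By \eqref{q} and Lemma \ref{types}, the finitely many fields $f_ke_j$ with $k\le d$ have a common type $(A_0,D_0)$. Suppose that all $f_ke_j$ with $k\le\max(2^l,d)$ have type $(A_l,D_l)$. We have $f_kf_{k'}e_3=f_ke_1\times f_{k'}e_2$, and similarly in the other directions. So Lemma \ref{types} gives the same statement for $l+1$, with
\[
A_{l+1}=C^{l+1}A_l,\qquad D_{l+1}=2D_l ,
\]
where $C$ is independent of $l$. Thus $A_l\le e^{C(l+1)^2}$ and $D_l=2^lD_0$.

Choose the least $l$ with $2^l\ge\kappa N$. The field $qP$ is a combination of the $f_ne_j$, $n\le\kappa N$, with coefficients bounded by $2N^\kappa$. One more application of Lemma \ref{types}(2) finishes the proof.
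\end{proof}

\section{The sphere constraint and finite-dimensional projections}\label{aC}

Throughout this appendix $\CK$ is generating.

\begin{lem}\label{fibre}
If $W,W'\in\CM$ agree on $Z$, then $W'$ lies in the $H^1$ closure of $\Gamma W$.
\end{lem}

\begin{proof}
The closure $\overline\Gamma$ of $\Gamma$ in the algebra $H^1(\CO;\RR^{3\times3})$ is a group. For $\xi\in\mathfrak L$, Lemma \ref{types} gives $R_k\in\Gamma$ with $R_k=I+k^{-1}X_\xi+o(k^{-1})$ in $C^1$. Then $R_k^k\to e^{X_\xi}$, so $e^{X_\xi}\in\overline\Gamma$.

The space $q\CP^3$ is dense in $\{\xi\in H^1:\xi|_Z=0\}$. Indeed, the fields $\xi$ vanishing near $Z$ are dense there, and for these we can approximate $\xi/q$ in $H^1$ by cosine polynomials. Hence $e^{X_\xi}\in\overline\Gamma$ for every $\xi\in H^1$ that vanishes on $Z$.

Suppose that the angle $\theta(x)$ between $W(x)$ and $W'(x)$ is everywhere less than $\pi/2$. Since $\theta/\sin\theta$ is a smooth function of $\cos\theta$, the field $\xi=\frac{\theta}{\sin\theta}\,W'\times W$ belongs to $H^1$. It vanishes on $Z$, and $e^{X_\xi}W=W'$.

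In general, the curves $W$ and $W'$ have finite length, so there is a point of $\Sp$ that both miss. Linear interpolation in the stereographic chart from that point joins them by a path in $\CM$ whose values on $Z$ are fixed. Subdividing the path reduces the claim to the previous case.
\end{proof}

\begin{lem}\label{solid}
Let $M_0\in\CM$ and $y\in\operatorname{int}\CB_\CG$. There are a state $M_1\in\CM$ agreeing with $M_0$ on $Z$, a closed ball $U\subset\RR^{|\CG|}$, a number $\eta>0$, and a family
\[
R(s)=e^{X_{h_1(s)}}\cdots e^{X_{h_n(s)}},\qquad h_i\in C(U;H_\CK),
\]
with the following property. Every continuous map $U\to H_\CG$ that is uniformly within $\eta$ of $s\mapsto\Pi_\CG R(s)M_1$ takes the value $y$.
\end{lem}

\begin{proof}
\textbf{Step (i): a sphere-valued map with projection $y$.} Smooth maps $f$ that satisfy $|f|<1$ and vanish near $Z$ are $L^2$-dense in the unit ball of $L^\infty$. So $y$ is interior to a simplex $\Sigma\subset H_\CG$ whose vertices are projections of such maps. For $y'\in\Sigma$, let $f_{y'}$ be the convex combination of these maps with $\Pi_\CG f_{y'}=y'$.

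For $b=(b',b_3)\in\mathbb C\times\RR$ with $|b|<1$, put $\varrho=(1-b_3^2)^{1/2}$, $a=b'/\varrho$ and
\[
\Psi(b,\theta)=\Big(\varrho\,\frac{e^{i\theta}+a}{1+\bar ae^{i\theta}},\ b_3\Big)\in\Sp .
\]
The mean of $\Psi(b,\cdot)$ is $b$. Hence the maps $W_{y'}(x)=\Psi(f_{y'}(x),kx)$ satisfy $\Pi_\CG W_{y'}\to y'$ as $k\to\infty$, uniformly on $\Sigma$. Fix a large integer $k$.

Near $Z$, all the $W_{y'}$ equal $(\cos kx,\sin kx,0)$. Modify them on a much smaller neighbourhood of $Z$, independently of $y'$, so that they agree with $M_0$ on $Z$. We can arrange that $\|\Pi_\CG W_{y'}-y'\|\le\operatorname{dist}(y,\partial\Sigma)$ on $\Sigma$. Brouwer's theorem for $y'\mapsto y+y'-\Pi_\CG W_{y'}$ gives a map $M_1=W_{y'}$ with $\Pi_\CG M_1=y$. It still equals $(\cos kx,\sin kx,0)$ on some interval.

\hd{Step (ii): a regular family.} Let $\mathfrak V=\operatorname{span}\{Rh:R\in\Gamma,\ h\in H_\CK\}$. Its $L^2$ closure is invariant under $\Gamma$, hence under $\xi\mapsto\xi\times h$ for $h\in H_\CK$. By the Jacobi identity the closure contains $\mathfrak L$, so by \eqref{q} it is all of $L^2$.

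Suppose that $P\in H_\CG$ is orthogonal to $M_1\times\xi$ for all $\xi\in\mathfrak V$. Then $P\times M_1=0$. Thus $P^3=0$ and $P^1\sin kx=P^2\cos kx$ on an interval, and by analyticity on $\RR$. One side of the last identity is odd and the other is even, so $P=0$.

We can therefore choose $R_i\in\Gamma$ and $g_i\in H_\CK$ such that the vectors $\Pi_\CG(M_1\times R_ig_i)$ form a basis of $H_\CG$. Put $R(s)=\prod_iR_ie^{s_iX_{g_i}}R_i^{-1}$. Since $R_iX_{g_i}R_i^{-1}=X_{R_ig_i}$, the map $s\mapsto\Pi_\CG R(s)M_1$ is a diffeomorphism near $0$, and it sends $0$ to $y$. The claim follows from Brouwer's theorem on a small ball $U$.
\end{proof}

\section{Estimates for the controlled flow}\label{aD}

The first lemma is standard in one dimension for $L^2$ controls; compare \cite{BHL} and \cite[Section 2]{BHM}. We give the proof because we need constants that depend only on the $L^1$ norm of the control. The lemma also holds on the circle for maps that are not even.

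\begin{lem}\label{wp}
For $M_0\in\CM$ and $v\in L^1(0,T;H_\CK)$, problem \eqref{llg} has a unique sphere-valued solution $M\in\mathcal X$. It is smooth if $M_0$ is smooth and $v$ is constant in time. It satisfies
\begin{equation}\label{en}
\|M_x(t)\|\le\|M_x(0)\|+C\|v\|_{L^1},
\end{equation}
and $\|M\|_{\mathcal X}$ is bounded in terms of upper bounds for $T$, $\|M_0\|_1$ and $\|v\|_{L^1}$.

If a sphere-valued $\tilde M\in\mathcal X$ solves \eqref{llg} with control $\tilde v$ and an additional source $g\in L^1(0,T;H^1)$, then
\begin{equation}\label{stab}
\|M-\tilde M\|_{\mathcal X}\le C\big(\|M(0)-\tilde M(0)\|_1+\|v-\tilde v\|_{L^1}+\|g\|_{L^1(0,T;H^1)}\big).
\end{equation}
Here $C$ depends only on $\alpha$, $\beta$ and upper bounds for $T$, $\|v\|_{L^1}$, $\|M\|_{\mathcal X}$ and $\|\tilde M\|_{\mathcal X}$.
\end{lem}

\begin{proof}
Testing the equation with $-M_{xx}$ gives
\[
\tfrac12\tfrac d{dt}\|M_x\|^2+\alpha\|M\times M_{xx}\|^2=\langle M_x,M\times v_x\rangle ,
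\]
which implies \eqref{en}. The identity $|M_{xx}|^2=|M\times M_{xx}|^2+|M_x|^4$ and the inequality $\|M_x\|_\infty^2\le C\|M_x\|\,\|M_{xx}\|$ yield
\begin{equation}\label{h2}
\|M_{xx}\|^2\le2\|M\times M_{xx}\|^2+C\|M_x\|^6 .
\end{equation}
This gives the bound in $\mathcal X$.

The difference $w=M-\tilde M$ solves $w_t=\alpha w_{xx}+\beta M\times w_{xx}+g_1+g_2$, where
\[
g_1=\beta w\times\tilde M_{xx}+\alpha\big(|M_x|^2M-|\tilde M_x|^2\tilde M\big),\qquad g_2=w\times v+\tilde M\times(v-\tilde v)-g .
\]
We have $\|g_1\|\le C(\|M\|_2+\|\tilde M\|_2)\|w\|_1$. Test with $w-w_{xx}$, use $(M\times w_{xx})\cdot w_{xx}=0$, and estimate $g_2$ in $H^1$. This gives
\begin{align*}
\tfrac d{dt}\|w\|_1^2+\alpha\|w_{xx}\|^2\le{}&C\big(1+\|M\|_2^2+\|\tilde M\|_2^2+\|v\|_{C^1}\big)\|w\|_1^2\\
&+C\big(\|v-\tilde v\|_{C^1}+\|g\|_1\big)\|w\|_1 .
\end{align*}
Gronwall's lemma yields \eqref{stab}, and hence uniqueness.

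For existence, first let $M_0$ be smooth and $v$ constant in time. The equation is a quasilinear parabolic system on the circle, since the eigenvalues of its leading matrix have real part $\alpha$. It therefore has a unique local smooth solution, which persists while its $H^3$ norm is bounded \cite[Chapter 15, \S\S7--8]{Tay}. The solution is even if $M_0$ is. It is sphere-valued because $\phi=|M|^2-1$ solves $\phi_t=\alpha\phi_{xx}+2\alpha|M_x|^2\phi$.

Applying \eqref{stab} to time translates bounds $M_t$, and so $F(M)$, in $H^1$. Hence
\[
M_{xx}+|M_x|^2M=\frac{\alpha F(M)-\beta M\times F(M)}{\alpha^2+\beta^2}
\]
is bounded in $H^1$. By \eqref{h2}, $M$ is bounded in $H^2$, and then in $H^3$. So the solution is global. By density and \eqref{stab} we pass to all $M_0\in\CM$, then to piecewise constant controls, and finally to $L^1$ controls.
\end{proof}

\begin{lem}\label{pulse}
Let $h\in H_\CK$, and let $M$ solve \eqref{llg} with the pulse $v=h/\sigma$ on $[0,\sigma]$. As $\sigma\to0$, $M(\sigma)\to e^{X_h}M_0$ in $H^1$, uniformly for $(M_0,h)$ in compact sets.

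Consequently, if $R\in\Gamma$ has length at most $\ell$, then $M_0$ can be steered arbitrarily close to $RM_0$, in arbitrarily short time, by a piecewise constant control with $\|v\|_{L^1}\le\ell$.
\end{lem}

\begin{proof}
For smooth $M_0$, the map $\tilde M(t)=e^{tX_h/\sigma}M_0$ solves the equation with the source $g=-F(\tilde M)$. This source has norm $O(\sigma)$ in $L^1(0,\sigma;H^1)$, so \eqref{stab} gives the convergence. By Lemma \ref{wp}, the maps $(M_0,h)\mapsto M(\sigma)$ are Lipschitz on bounded sets, uniformly in $\sigma\le1$. This extends the convergence to all $M_0$, makes it uniform on compact sets, and allows us to compose finitely many pulses.
\end{proof}

\begin{lem}\label{diss}
Let $0<\tau\le1$. Let $M$ and $\bar M$ solve \eqref{llg} on $[0,\tau]$ with the same control $v$, and suppose that $\|M(t)\|_1,\|\bar M(t)\|_1\le E$. Then $w=M-\bar M$ satisfies
\[
\|w(\tau)\|^2\le C\tau^{-1}\|w(0)\|_{-1}^2+C\big(\tau^{1/4}+\|v\|_{L^1}\big)\|w(0)\|^2,
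\]
where $C$ depends only on $E$, $\alpha$ and $\beta$.
\end{lem}

\begin{proof}
Put $G=|M_x|^2M-|\bar M_x|^2\bar M$. Then $\|G\|_{L^1(\CO)}\le C\|w\|_1$, and
\begin{equation}\label{weq}
w_t=\alpha w_{xx}+\beta\big(M\times w_x+w\times\bar M_x\big)_x+\alpha G+w\times v .
\end{equation}
Testing with $w$ gives
\[
\tfrac12\tfrac d{dt}\|w\|^2+\alpha\|w_x\|^2\le C\|w\|_1\|w\|_\infty\le C\|w\|_1^{3/2}\|w\|^{1/2}.
\]
Hence
\begin{equation}\label{l2}
\|w(t)\|^2+\int_s^t\|w\|_1^2\le C\|w(s)\|^2\qquad(0\le s\le t\le\tau).
\end{equation}

Let $y=(1-\tau\partial_x^2)^{-1}w$ and $\Phi=\langle w,y\rangle=\|y\|^2+\tau\|y_x\|^2$. Then $y_{xx}=(y-w)/\tau$, and
\[
\Phi\le\tau^{-1}\|w\|_{-1}^2,\qquad\|y\|_\infty\le C\tau^{-1/4}\|w\|,\qquad\|y_x\|_\infty\le C\tau^{-3/4}\|w\| .
\]
We test \eqref{weq} with $y$ and use $M\times w_x=(M\times w)_x+w\times M_x$. This gives
\[
\tfrac12\Phi'=\tau^{-1}\langle\alpha w+\beta M\times w,\,y-w\rangle-\beta\langle w\times(M_x+\bar M_x),y_x\rangle+\langle\alpha G+w\times v,\,y\rangle .
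\]
Since $(M\times w)\cdot w=0$ and $\|y\|^2\le\Phi$, it follows that
\[
\Phi'+\alpha\tau^{-1}\|w\|^2\le C\tau^{-1}\Phi+C\big(\tau^{-3/4}+\|v\|_{C^1}\big)\|w\|^2+C\tau^{-1/4}\|w\|_1\|w\| .
\]
By \eqref{l2}, the last two terms have integral at most $C(\tau^{1/4}+\|v\|_{L^1})\|w(0)\|^2$ over $[0,\tau]$. Gronwall's lemma now gives
\[
\tau^{-1}\int_0^\tau\|w\|^2\le C\Phi(0)+C\big(\tau^{1/4}+\|v\|_{L^1}\big)\|w(0)\|^2 .
\]
By \eqref{l2} again, $\|w(\tau)\|^2$ is at most a constant times the left side.
\end{proof}

\end{document}
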